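# Sharp Limits of Bernstein Inequalities in Structured Non-IID Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Shi, Zhang, Liang and Zou analyze kernel ridge regression on dependent data through a Bernstein inequality for $k$-gap independent operators. Its variance proxy is designed to capture the benefit of dependence. We ask when this proxy can be replaced by the true variance $\sigma^2$ of the sum. For sequences whose past and future are independent across a gap, we prove that it can, with the optimal Gaussian constant and no dependence on the number $N$ of summands. A matrix version survives approximate independence. Our main result is a lower bound showing that this robustness is lost beyond sequences. On a 3-regular graph we construct bounded variables whose non-adjacent sets are independent up to error $N^{-\omega(1)}$, but whose sum has a Poisson component at scale $N^{c/(\log\log N)^2}$. This scale is sharp: the central limit theorem holds once $\sigma\ge N^{C/(\log\log N)^2}$. We also show that under $k$-gap independence as originally defined, the original inequality is false.

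## 1 Introduction

Generalization bounds for kernel ridge regression (KRR) rest on concentration inequalities for scalars and operators. For independent data, Bernstein's inequality gives Gaussian tails governed by the variance of the sum. For dependent data, the usual bounds use a larger quantity, which ignores cancellation between neighboring terms.

Zhang et al. [1] study KRR on $k$ noisy views of each of $n$ signals. One of their three stated contributions is an operator Bernstein inequality intended to quantify how dependence can help. They remark that it extends to approximately independent gaps, and they leave general dependence structures open. Their inequality loses logarithmic factors, and its variance proxy is a supremum over all subsets of the sample. How much better can it be made, and for which dependence structures?

**Notations.** We write $S=\sum_{i=1}^N X_i$, $\Sigma=\mathbb ES^2$, $\sigma^2=\|\Sigma\|$ and $\operatorname{intdim}(\Sigma)=\operatorname{tr}\Sigma/\sigma^2$. Summands are centered and $\sigma>0$. Throughout,
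$$\ell=\log\log N,\qquad \varepsilon_N=\exp\big(-(\log N)^{3/2}\big).$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

### 1.1 Our Main Results

**Theorem (informal statement of Theorems 4.1 and 4.3).** *Consider bounded variables on a bounded-degree graph, with non-adjacent sets independent up to error $\varepsilon_N$. On a path, Bernstein's inequality holds with the true variance, even for matrices. On general graphs, the standard deviation that guarantees a Gaussian limit is*
$$\exp\Big(\Theta\Big(\frac{\log N}{(\log\log N)^2}\Big)\Big).$$

We prove three things.

- **A sharp lower bound beyond sequences.** Any true-variance Bernstein inequality that tolerates error $\varepsilon_N$ needs a linear coefficient of order at least $N^{c/\ell^2}$. No power of $\log N$ suffices. A central limit theorem matches the construction up to the constant $c$.
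- **The optimal inequality for sequences.** The operator inequality of [1] improves to the form known for independent summands, with the norm bound $M$ replaced by $CkM$.
- **A counterexample under the original definition.** Independence of single variables from distant ones does not suffice, even for the inequality in [1].

## 2 Related Works

**Operator Concentration.** The independent and martingale cases are treated in [2–4]. The proxy used in [1] comes from the inequality of Banna, Merlevède and Youssef for mixing matrices [5]. Van Werde and Sanders [6] obtain sharp leading terms for Markovian models, with error terms that involve the individual summands. Our bound uses only $\Sigma$ and $kM$.

**Local Dependence.** Janson's Bernstein inequality for dependency graphs [7] uses $\sum_i\operatorname{Var}X_i$. For summands of constant size, Berry–Esseen bounds such as [8–10] require $\sigma\gg N^{1/3}$. Janson [11] used Marcinkiewicz's theorem [12] to obtain a Gaussian limit when $\sigma\ge N^\delta$, for any fixed $\delta>0$. For scalar $m$-dependent sequences he removed all growth conditions beyond Lindeberg's [13]. From [13] we borrow the idea of showing that the Doob martingale has concentrated quadratic variation.

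**Zero-Free Regions.** Michelen and Sahasrabudhe [14] prove normality when $\sigma\gg\log N$ and the generating function has no zeros near $1$; see also [15]. By the cumulant bounds of [16], this covers Bernoulli variables with an *exact* dependency graph of bounded degree. Our example shows that a super-polynomially small error allows non-Gaussian sums at a far larger scale. Our upper bound uses their reflection argument, but has only finitely many cumulants to work with.

## 3 Theoretical Setup

### 3.1 Dependence Structures

Two random objects are *$\varepsilon$-independent* if their joint law is within total variation distance $\varepsilon$ of the product of their laws.

**Definition 3.1.** The variables $X_1,\dots,X_N$ are

- *$k$-gap independent* [1] if each single $X_i$ is independent of $(X_j)_{|j-i|\ge k}$;
- *$(k,\varepsilon)$-dependent* if $(X_j)_{j\le i}$ and $(X_j)_{j\ge i+k}$ are $\varepsilon$-independent for every $i$;
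- *$(G,\varepsilon)$-dependent*, for a graph $G$ on $[N]$, if $X_A$ and $X_B$ are $\varepsilon$-independent whenever $A,B$ are disjoint and no edge joins them.

### 3.2 The Variance Proxy

Let $N=nk$ and $v^2=\max_A|A|^{-1}\|\mathbb E(\sum_{i\in A}X_i)^2\|$. For $k$-gap independent self-adjoint operators with $\lambda_{\max}(X_i)\le M$, Lemma 5.1 of [1] asserts that
$$\log\mathbb E\operatorname{tr}(e^{\theta S}-I)\le\log n\log3+\log\frac{N\,\mathrm{intd}}2+\frac{169\,\theta^2Nv^2}{1-\theta Mk\log n}\tag{1}$$
for $0<\theta<1/(Mk\log n)$. Here $\mathrm{intd}$ is the intrinsic dimension of a summand's second moment.

**Example 3.2 (Cancellation).** Let $X_i=\xi_i-\xi_{i+1}+\alpha\eta_i$, with independent uniform signs $\xi_i,\eta_i$. Then $Nv^2\ge2N$, whereas $\sigma^2=2+\alpha^2N$. The proxy can thus exceed the variance by a factor of order $N$.

## 4 Main Results

Let $W_\infty=Z+P_1-P_2$, where $Z\sim\mathcal N(0,1)$ and $P_1,P_2\sim\mathrm{Poisson}(1/2)$ are independent.

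**Theorem 4.1 (Sharp threshold).** *There are absolute constants $0<c_1<C_1$ with the following properties.*

*(a) For infinitely many $N$ there are a 3-regular graph $G$ and real $(G,\varepsilon_N)$-dependent variables with $|X_i|\le1$ such that*
$$\sigma\ge N^{c_1/\ell^2}\qquad\text{and}\qquad \sqrt2\,S/\sigma\Rightarrow W_\infty .$$

*(b) For any sequence of real $(G,\varepsilon_N)$-dependent families with $|X_i|\le1$, uniformly bounded degrees and $\sigma\ge N^{C_1/\ell^2}$, we have $S/\sigma\Rightarrow\mathcal N(0,1)$.*

**Corollary 4.2.** *Suppose that all real $(G,\varepsilon_N)$-dependent families on 3-regular graphs with $|X_i|\le1$ satisfy*
$$\mathbb P(S\ge t)\le C\exp\Big(-\frac{c\,t^2}{\sigma^2+b_Nt}\Big)+o(1)\qquad(t>0).$$
*Then $b_N$ is not $o(N^{c_1/\ell^2})$.*

Otherwise $b_N=o(\sigma)$ in the example, and $W_\infty$ would have a Gaussian tail. But $\mathbb P(W_\infty\ge x)\ge e^{-O(x\log x)}$.

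Sequences behave differently.

**Theorem 4.3 (Optimal inequality for sequences).** *Let $X_i$ be self-adjoint operators on a separable Hilbert space, with $\|X_i\|\le M$ and $\mathbb E\operatorname{tr}X_i^2<\infty$. Put $b=CkM$.*

*(a) If the sequence is $(k,0)$-dependent, then for all $t>0$,*
$$\mathbb P(\lambda_{\max}(S)\ge t)\le4\operatorname{intdim}(\Sigma)\exp\Big(-\frac{t^2}{2(\sigma^2+bt)}\Big).$$
*In finite dimension, moreover, for $0<\theta<1/b$,*
$$\mathbb E\operatorname{tr}e^{\theta S}\le\operatorname{tr}\exp\Big(\frac{\theta^2\,\Sigma}{2(1-b\theta)}\Big).\tag{2}$$

*(b) If the $X_i$ are $d\times d$ matrices and are $(k,\varepsilon)$-dependent, then*
$$\mathbb P(\lambda_{\max}(S)\ge t+kM)\le d\exp\Big(-\frac{t^2}{2(\sigma^2+bt)}\Big)+CN^C\varepsilon .$$

The term $2\sigma^2$ is optimal by the classical central limit theorem. The order $kM$ of $b$ is also optimal. To see this, take $n$ independent variables equal to $\pm M$ with probability $1/(2n)$ each and zero otherwise, and repeat each $k$ times. Then $\sigma=kM$ and $S/\sigma\Rightarrow P_1-P_2$, which rules out $b=o(kM)$.

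**Theorem 4.4 ($k$-gap independence is too weak).** *For every $k\ge3000$ and all sufficiently large $n$, inequality (1) fails for some $k$-gap independent sequence of uniform signs. For every even $k$, every $n$ and every $p\in(0,1]$, there is such a sequence with $\sigma^2=pnk^2$ and*
$$\mathbb P(|S|\ge t)\ge\frac3{64}\cdot\frac{\sigma^2}{t^2}\qquad\text{at }t=\tfrac12k\sqrt n .$$

So under this definition, Chebyshev's inequality can be tight arbitrarily many standard deviations from the mean. The training samples of [1] consist of independent groups and are $(k,0)$-dependent, so Theorem 4.4 does not contradict the risk bounds there.

### 4.1 Implication to Kernel Ridge Regression

Let $g_1,\dots,g_N$ be $(k,0)$-dependent inputs with a common marginal and feature vectors $K_{g_i}$. Let $T$ and $T_G$ be the population and empirical covariance operators, and let $T_\lambda=T+\lambda$. The analysis in [1] requires a bound on $A=T_\lambda^{-1/2}(T-T_G)T_\lambda^{-1/2}$.

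If $\|T_\lambda^{-1/2}K_g\|^2\le M$ almost surely, Theorem 4.3 gives, with probability $1-\delta$,
$$\|A\|\le\sqrt{2\|\mathbb EA^2\|\,u}+\frac{CkMu}{N},\qquad u=\log\frac{8\operatorname{intdim}(\mathbb EA^2)}{\delta}.$$
This covers views built from overlapping windows, which do not split into independent groups. It also retains all cancellation between views.

## 5 Proof Details

**Proof roadmap for Theorem 4.1.** For the lower bound, we build a *signed* measure that factorizes exactly over non-adjacent sets. At each site, signed jumps of size at most one imitate jumps of a large size $L$. We hide the signs under Gaussian noise on an expander, most of which cancels in the sum. A contour shift shows that the result is extremely close to a probability measure.

For the upper bound, approximate independence makes the cumulants of $S/\sigma$ negligible between the orders $r\approx\log N/\log\sigma$ and $J=(\log N)^{\Theta(1)}$. We prove that this forces normality when $r\le c\log^2J$.

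### 5.1 Key Proof Techniques

**Why the square appears.** Positivity must be checked for exponential tilts up to about $\ell$, hence in a complex strip of that width. The logarithm of the Fourier transform must then grow in magnitude by a factor $e^{\Theta(\ell)}$ along the strip. By Harnack's inequality this takes length $\ell^2$. A polynomial that imitates a cosine over this length has degree of order $\ell^2$. Such a polynomial costs $L^{\Theta(\ell^2)}$ in total variation, and $N$ sites can absorb a cost of $N^c$.

**Self-bounding quadratic variation.** On a sequence, the quadratic variation of the Doob martingale is $\Sigma$ plus a second martingale. The quadratic variation of the second is dominated, in the operator order, by quantities of the same kind as the first. Adding small multiples of these martingales to $S$ cancels the random term in the matrix Freedman argument.

## 6 Conclusion and Limitations

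The inequality of [1] needs independence between sets of variables. With that hypothesis it improves to the true variance on sequences, even under approximate independence. On general graphs, the robust improvement fails up to the scale $N^{\Theta(1/\ell^2)}$.

We do not determine the constant in this exponent, and Theorem 4.1(b) is a limit theorem rather than a tail bound. Theorem 4.3 assumes a two-sided norm bound, whereas (1) is stated with a one-sided bound. We do not treat operators on general graphs.

# Appendix

Appendix A proves the theorems in order. Appendix B collects the analytic facts used in A.2. In A.1 and A.2, estimates hold for all sufficiently large $N$ or $K$.

## A Detailed Proofs

### A.1 The Construction: Proof of Theorem 4.1(a)

**Step 1: A signed jump measure.** Set
$$a_0=2\ell,\qquad h=\lceil3\ell\rceil,\qquad R=8ha_0 .$$
Let $r$ be the least integer with $r\ge30R$ and $r\equiv2\pmod4$. Put $m=N^{1/(10r)}$ and $L=m/r$. Then $r\asymp\ell^2$ and $\log L\asymp\log N/\ell^2$.

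Let $T$ be the Taylor polynomial of $\cos u-1$ of degree $r$. Since $r\equiv2\pmod 4$, we have $T(u)\le\cos u-1\le0$ on $\mathbb R$. Define
$$u(t)=m\sin(t/m),\qquad\psi(t)=T(u(t))-(u(t)/R)^{2h}.$$
Then $\psi\le0$ on $\mathbb R$. Expanding the sines gives
$$\psi(t)=\sum_y\nu(y)e^{ity/L}.$$
Here $\nu$ is a real symmetric signed measure on $\{j/r:|j|\le r\}$, with total mass $\psi(0)=0$ and variation $\|\nu\|\le2m^r=2N^{1/10}$.

For complex $|t|\le3R$, we have $|u(t)-t|\le|t|^3/m^2$. The Taylor remainder is at most $2(4eR/r)^r\le2^{1-r}$. Since $\log m\gg R$,
$$\psi(t)=\cos t-1-(t/R)^{2h}+O(e^{-3\ell})\qquad(|t|\le3R).\tag{3}$$

**Step 2: Reduction to one dimension.** Give $(Y,g,Z)$ the signed product law
$$(\delta_0+\nu/N)^{\otimes N}\otimes\mathcal N(0,I_N)\otimes\mathcal N(0,1),$$
which has total mass one. Put $x=Y+g$ and $w=Z+L^{-1}\sum_iY_i$. Let $\gamma$ denote the standard Gaussian measure on $\mathbb R^N$, and also its density. The signed density of $(x,w)$ is $\gamma(x)q_x(w)$, where
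$$\hat q_x(t):=\int e^{itw}q_x(w)\,dw=e^{-t^2/2}\prod_{i=1}^N\Big(1+\frac{\psi_{x_i}(t)}N\Big),\qquad \psi_s(t)=\sum_y\nu(y)e^{ity/L}e^{ys-y^2/2}.$$

Let $\mathcal A$ be the set of $x$ such that $\max_i|x_i|\le(\log N)/20$ and
$$\Big|N^{-1}\sum_ie^{yx_i-y^2/2}-1\Big|\le N^{-1/4}\qquad\text{for all }y\in\operatorname{supp}\nu .$$
Gaussian tail bounds, together with Hoeffding's inequality for the truncated summands, give $\gamma(\mathcal A^c)\le e^{-c\log^2N}$.

For $x\in\mathcal A$ and $|\operatorname{Im}t|\le a_0$, each $\psi_{x_i}(t)$ is $O(N^{0.15})$, and their average is $\psi(t)+O(N^{-0.15})$. Hence, uniformly,
$$\hat q_x(t)=e^{-t^2/2+\psi(t)}\big(1+O(N^{-0.15})\big).\tag{4}$$

**Step 3: Positivity.** Let $p$ be the density of $W_\infty$. Its Fourier transform is $\hat p(t)=e^{-t^2/2+\cos t-1}$, and its cumulant generating function is $\Lambda(a)=a^2/2+\cosh a-1$. Thus
$$|\hat p(\tau-ia)|\le e^{\Lambda(a)-\tau^2/2}.$$
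Put $w_0=\Lambda'(a_0)$. If $|w|\le w_0$, choose $a$ with $\Lambda'(a)=w$. Otherwise choose $a=a_0\operatorname{sign}w$.

Fix $x\in\mathcal A$. In the inversion integral for $q_x(w)$, replace $[-2R,2R]$ by the other three sides of the rectangle reaching $\operatorname{Im}t=-a$. On this rectangle, (3) and (4) give
$$\hat q_x(t)=\hat p(t)\,e^{-(t/R)^{2h}}\big(1+O(e^{-3\ell})\big).$$
If $|\operatorname{Re}t|\le R/4$, then $|t/R|^{2h}\le4^{-h}\le e^{-4\ell}$. If $|\operatorname{Re}t|\ge R/4$, the argument of $t^{2h}$ is at most $8ha_0/R=1$ in absolute value, so $\operatorname{Re}(t/R)^{2h}\ge\frac12|t/R|^{2h}$. The pieces of the contour therefore contribute as follows.

- The horizontal side contributes $p(w)+O(e^{-3\ell})e^{\Lambda(a)-aw}$.
- The vertical sides contribute $O(a_0e^{-4^h/2})$, because $\Lambda(a')-a'w\le0$ for $a'$ between $0$ and $a$.
- For real $2R\le|t|\le m$, we have $|u(t)|\ge1.99R$, so $\psi(t)\le-e^{4\ell}$. For real $|t|>m$, we use $\psi\le0$ and the Gaussian factor in (4).

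Altogether,
$$q_x(w)=p(w)+O(e^{-3\ell})\,e^{\Lambda(a)-aw}+O(e^{-\log^4N}).\tag{5}$$

Suppose $|w|\le w_0$. Then $p(w)e^{aw-\Lambda(a)}$ is the density of
$$\mathcal N(a,1)+\mathrm{Poisson}(e^a/2)-\mathrm{Poisson}(e^{-a}/2)$$
at its mean. Fixing both Poisson variables at the integer parts of their means shows, by Stirling's formula, that this density is at least $ce^{-|a|/2}\ge ce^{-\ell}$. Also $aw=O(\ell\log^2N)$. So (5) yields, uniformly,
$$q_x(w)=(1+o(1))\,p(w)>0\qquad(x\in\mathcal A,\ |w|\le w_0).\tag{6}$$
For $|w|>w_0$ we have $aw-\Lambda(a)\ge e^{a_0}=\log^2N$, so (5) gives $|q_x(w)|\le Ce^{-\log^2N}$.

**Step 4: The remaining mass.** The event $|w|>2N$ forces $|Z|>N$. It therefore carries variation at most $2e^{\|\nu\|-N^2/2}$.

For real $t$ and $s\sim\mathcal N(0,1)$, we have $\mathbb E\psi_s(t)=\psi(t)\le0$ and $\mathbb E|\psi_s(t)|^2\le e\|\nu\|^2$. By Plancherel's theorem,
$$\iint\gamma(x)q_x(w)^2\,dw\,dx\le\frac1{2\pi}\int e^{-t^2}\Big(1+\frac{e\|\nu\|^2}{N^2}\Big)^Ndt\le C .$$
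By Cauchy–Schwarz, $\mathcal A^c\times[-2N,2N]$ carries variation at most $C\sqrt{N\gamma(\mathcal A^c)}$.

Combining these bounds with Step 3, the signed law of $(x,w)$ is within $e^{-c\log^2N}$ in variation of the probability measure
$$\mathbb Q(dx,dw)\propto\gamma(x)q_x(w)\,\mathbf 1\{x\in\mathcal A,\ |w|\le w_0\}\,dx\,dw .$$
The measure $\mathbb Q$ is invariant under $(x,w)\mapsto(-x,-w)$. By (6), under $\mathbb Q$ we have $w\Rightarrow W_\infty$ and $\mathbb Ew^2\to2$.

**Step 5: The graph.** There are arbitrarily large 3-regular graphs whose Laplacian spectral gap is bounded below by a positive constant [17]. Let $\Delta$ be the Laplacian of such a graph divided by its gap, and let $\Pi=I-\mathbf 1\mathbf 1^\top/N$. Then $\Delta\succeq\Pi$, $\Delta\mathbf 1=0$ and $\Delta_{ii}\le C$. Take an independent $\xi\sim\mathcal N(0,\Delta-\Pi+(L^2/N)\Pi)$ and set
$$X=\Pi x+\xi+(Lw/N)\mathbf 1,\qquad\text{so that}\qquad\sum_iX_i=Lw .$$

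Under the signed law, $X=Y+\Pi g+\xi+(LZ/N)\mathbf 1$. Its law is therefore
$$\mu=(\delta_0+\nu/N)^{\otimes N}*\mathcal N\big(0,\Delta+(L^2/N)I\big).$$
This covariance vanishes on non-adjacent pairs. Hence $\mu_{A\cup B}=\mu_A\otimes\mu_B$ whenever $A,B$ are disjoint and non-adjacent.

Now draw $(x,w)$ from $\mathbb Q$, and condition $\xi$ on $\|\xi\|_\infty\le\frac12\log N$. The resulting law of $X$ is a symmetric probability measure within $\eta=e^{-c\log^2N}$ of $\mu$ in variation. Non-adjacent sets are thus $4\eta$-independent, and $4\eta\le\varepsilon_N$. Finally, $|X_i|\le\log N$. Dividing $X$ by $\log N$ gives $\sigma\sim\sqrt2L/\log N\ge N^{c_1/\ell^2}$ and the stated limit. ∎

### A.2 The Matching Upper Bound: Proof of Theorem 4.1(b)

Write $\kappa_j$ for the $j$-th cumulant.

**Proposition A.1 (A finite Marcinkiewicz theorem).** *There is $c_0>0$ with the following property. Let $K\to\infty$, $J=2\lceil K^5\rceil$ and $2\le r\le c_0\log^2K$. Let $W=W_K$ be bounded, with mean zero and variance one, and suppose*
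$$\sum_{r<j\le J}|\kappa_j(W)|K^j/j!\le e^{-J}.$$
*Then $W\Rightarrow\mathcal N(0,1)$.*

*Proof of Theorem 4.1(b).* Let $D$ bound the degrees. By the moment–cumulant formula, a joint cumulant of $j$ of the $X_i$ is at most $j^{2j}$ in absolute value. If their index set is disconnected, split it into two non-adjacent parts and compare with the product law, under which the cumulant vanishes. This gives the bound $2\varepsilon_Nj^{2j+1}$.

A connected tuple can be reordered so that each index after the first equals or neighbors an earlier one. There are thus at most $N\,j!\,(j(D+1))^j$ connected tuples. Therefore
$$|\kappa_j(S)|\le(C_Dj)^{4j}(N+\varepsilon_NN^j).$$

Take $K=(\log N)^{1/20}$ and $r=\lceil4\log N/\log\sigma\rceil$. Then $r\le c_0\log^2K$ if $C_1$ is large. Also $\varepsilon_NN^J\le1$ and $(C_DJ)^4K\le\sqrt\sigma$. For $W=S/\sigma$, each term in the hypothesis of Proposition A.1 is at most $2N\sigma^{-r/2}\le2/N$. Since $2J/N\le e^{-J}$, the proposition applies. ∎

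*Proof of Proposition A.1.* Choose $\rho>0$ so that, for $V=\rho W$, the polynomial
$$p(z)=\sum_{j=2}^r\kappa_j(V)z^j/j!$$
has maximum modulus $K$ on the unit disc. Cauchy's estimate gives $\rho^2\le2K$. Hence $f(z)=\sum_{j\le J}\kappa_j(V)z^j/j!$ differs from $p$ by at most $e^{-J}$ on that disc.

**Step 1: A positive Laplace transform.** For $j\le J$, the number $\mathbb EV^j/j!$ is the $j$-th Taylor coefficient of $e^f$. It is therefore at most $e^{K+1}$ in absolute value. Define
$$\Phi(z)=\mathbb E\big[e^{zV};\,|V|\le J\big].$$
For $|z|\le1/2$,
$$\Big|e^{zV}\mathbf 1_{|V|\le J}-\sum_{j<J}\frac{(zV)^j}{j!}\Big|\le V^Je^{J/2}\Big(\frac{2^{-J}}{J!}+J^{-J}\Big).$$
Take expectations and compare with the Taylor series of $e^f$. This gives
$$|\Phi-e^p|\le e^{-J/10}\qquad(|z|\le1/2).$$
In particular, $|\Phi(z)|\le\Phi(\operatorname{Re}z)\le2e^K$ on the strip $|\operatorname{Re}z|\le1/2$.

**Step 2: Continuation along the strip.** Let $\Omega_h=\{|\operatorname{Re}z|\le1/4,\ |\operatorname{Im}z|\le h\}$ and $h_0=(\log K)/50$. Put $g=\Phi'-p'\Phi$. By Step 1, $|g|\le e^{-J/20}$ on $|z|\le1/4$. Since $|p'(z)|\le rK\max(1,|z|)^r$, we also have $|g|\le e^{2K}$ within distance $1/8$ of $\Omega_{h_0}$.

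Apply the three-circles theorem with radii $1/32,1/16,1/8$ at successive centers, spaced at most $1/32$ apart, on the segment from $0$ to $z$. Each step halves the saving in the exponent, so
$$\log|g(z)|\le2K-(J/20)\,2^{-32|z|-1}\le-K^3\qquad(z\in\Omega_{h_0}).$$

Let $h\in[1/4,h_0]$ be maximal with $|p|\le K^2$ on $\Omega_h$. Integrating $(\Phi e^{-p})'=ge^{-p}$ gives
$$\Phi e^{-p}=1+O(e^{-K^2})\qquad\text{on }\Omega_h.\tag{7}$$
Thus $v=2K-\operatorname{Re}p$ is positive and harmonic there. By Fact B.1(i), $v(iy)\le2Ke^{8h}\le K^{1.2}$ for $|y|\le h-1/4$.

Every $z\in\Omega_h$ is within $1/2$ of such a point $iy$. By convexity, $z_t=iy+t(z-iy)$ is at distance at least $(1-t)/4$ from $\partial\Omega_h$. Fact B.1(i) now gives
$$v(z_t)\le K^{1.2}(1-t)^{-4},\qquad|p'(z_t)|\le8K^{1.2}(1-t)^{-5}.$$
Use this for $t\le1-r^{-2}$, and extend to $t=1$ by Fact B.1(ii). We obtain $|p'|\le CK^{1.2}r^{10}$, and so $|p|<K^2$, on $\Omega_h$. By maximality, $h=h_0$.

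**Step 3: Slow growth.** We now know that $|p|\le K^2$ on $[-ih_0,ih_0]$. Fact B.1(ii) gives
$$|p(z)|\le K^2e^{r|z|/h_0}\le K^3\qquad\text{for }|z|\le A:=1/(50c_0).$$
Let $Q=\max_{|z|\le1}|p''|\ge2K$. Cauchy's estimate and the three-circles theorem give
$$\max_{|z|\le2}|p''|\le QK^\eta,\qquad\eta=\frac{2\log2}{\log(A/2)}.$$
We can make $\eta$ as small as we wish by decreasing $c_0$. The constants below do not depend on $\eta$.

Apply the two-constants theorem in the disc $|z|<2$, slit along either interval $\pm[1/16,1/8]$. It shows that these intervals contain points $x_\pm$ with $|p''(x_\pm)|\ge QK^{-C\eta}$.

By (7), $F=\log\Phi$ is analytic on $\Omega_{1/4}$. On the square $|\operatorname{Re}z|,|\operatorname{Im}z|\le3/16$, we have $F''=p''+o(1)$ and $|F''|\le2Q$. On the real axis $F''$ is a variance, so $F''(x_\pm)\ge\frac12QK^{-C\eta}$. Finally, $\operatorname{Re}F(x+iy)\le F(x)$, because $\Phi$ is the Laplace transform of a positive measure.

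**Step 4: Two reflections.** Let $\gamma=1/(C'\eta\log K)$ with $C'$ large. Apply Lemma B.2 on $[x_\pm-1/16,\,x_\pm+1/16]$ with $E=4Qy$. For $|x-x_\pm|\le\gamma$ and $0<y\le\gamma$, it gives
$$\operatorname{Im}F'(x+iy)\ge-4\pi Qy\,e^{-\pi/(64\gamma)}\ge-F''(x_\pm)\,y .$$
Apply Lemma B.3 to $F'(z)+F''(x_\pm)z$. It follows that $\operatorname{Re}F''\ge0$ on the discs of radius $2\gamma'$ about $x_\pm$, where $\gamma'=c\gamma$. Hence $\operatorname{Im}F'\ge0$ on their upper halves.

Apply Lemma B.2 again, now on $[x_-,x_+]$ with $E=0$. This gives $\operatorname{Im}F'\ge0$ on $[x_-,x_+]\times[0,\gamma']$. Lemma B.3 therefore applies to $F'$ on every disc of radius $\gamma'$ centered in $[x_-,x_+]$. In particular, $|F'''|\le4F''/\gamma'$ on that interval. For small $\eta$, this implies
$$F''(0)\ge F''(x_+)K^{-C\eta}\ge K^{1/2}.$$

Since $\rho^2=p''(0)=F''(0)+o(1)$, we have $\rho\gamma'\to\infty$. Lemma B.3 at the origin now gives $p''(z)=(1+o(1))\rho^2$ for $|z|=O(1/\rho)$. Thus $p(it/\rho)\to-t^2/2$. By Step 1, $\mathbb Ee^{itW}=\Phi(it/\rho)+o(1)\to e^{-t^2/2}$. ∎

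### A.3 Sequences: Proof of Theorem 4.3

Assume first that the dimension is finite and $\varepsilon=0$. Rescale so that $kM=1$. Sum consecutive blocks of $k$ terms to obtain $B_1,\dots,B_n$ with $\|B_i\|\le1$, and put $B_i=0$ for $i>n$. Let $\mathbb E_i$ denote conditional expectation given $\mathcal F_i=\sigma(B_1,\dots,B_i)$, with $\mathbb E_i=\mathbb E$ for $i\le0$.

The family $(B_j)_{j\ge i+2}$ is independent of $\mathcal F_i$. Hence
$$d_i:=(\mathbb E_i-\mathbb E_{i-1})S=B_i+\mathbb E_iB_{i+1}-\mathbb E_{i-1}B_i$$
satisfies $\|d_i\|\le3$. Also $\sum_i\mathbb Ed_i^2=\Sigma$.

**Step 1: Fluctuations of the remaining variance.** Define
$$V_i=\mathbb E_i\sum_{j>i}d_j^2,\qquad\delta_i=V_i-\mathbb EV_i,\qquad w_i=\mathbb E_i(d_{i+1}^2+d_{i+2}^2).$$
We claim that
$$\delta_i^2\preceq8(w_i+\mathbb Ew_i).\tag{8}$$
Put $Y_i=B_{i+1}+B_{i+2}$ and $R_i=\sum_{j\ge i+3}B_j$. Then
$$V_i=\mathbb E_i[Y_i(S-\mathbb E_iS)]+\mathbb E_i[R_i(S-\mathbb E_iS)].$$
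Now $S-\mathbb E_iS$ equals $B_{i+2}+R_i$ plus an $\mathcal F_{i+1}$-measurable matrix, and $\mathbb E_{i+1}R_i=0$. So the second term is the deterministic matrix $\mathbb E[R_i(B_{i+2}+R_i)]$.

Since $Y_i$ is $\mathcal F_{i+2}$-measurable, the first term is $A_i=\mathbb E_i[Y_i(d_{i+1}+d_{i+2})]$. By Jensen's inequality, $\|A_iu\|^2\le4\langle u,w_iu\rangle$ for every vector $u$. As $\delta_i=A_i-\mathbb EA_i$ is self-adjoint, (8) follows.

**Step 2: Self-bounding.** For $s=1,2,3$, let $U_s=\sum_j\mathbb E_{j-s}d_j^2$, and let $U=U_1+U_2+U_3$. Each $U_s$ has mean $\Sigma$. Its $i$-th Doob increment is
$$\xi_{s,i}-\mathbb E_{i-1}\xi_{s,i},\qquad\text{where}\quad\xi_{s,i}=\delta_i-\sum_{i<j<i+s}\mathbb E_id_j^2 .$$
The last sum lies between $0$ and $w_i\preceq18I$. By (8), $\xi_{s,i}^2\preceq52w_i+16\,\mathbb Ew_i$. So the increments have norm at most $C$, and their conditional second moments sum to at most
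$$\sum_i\mathbb E_{i-1}\xi_{s,i}^2\preceq52(U_2+U_3)+32\Sigma\preceq52(U+\Sigma).\tag{9}$$

**Step 3: Cancelling the random compensator.** Let $K\ge1$ be a constant to be chosen, and let $0<\theta\le1/K$. Consider the centered matrix
$$Z=S+\tfrac\theta2(U_1-\Sigma)+K\theta^2(U-3\Sigma).$$
Its Doob increments are $z_i=d_i+\theta y_i$. By Step 2, $\|y_i\|\le C$ and $\sum_i\mathbb E_{i-1}y_i^2\preceq C(U+\Sigma)$. These constants do not depend on $K$, since $K\theta\le1$.

We have $z_i^2\preceq(1+\theta)d_i^2+(\theta+\theta^2)y_i^2$ and $e^{\theta z_i}\preceq I+\theta z_i+\frac12(1+C\theta)\theta^2z_i^2$. Therefore
$$\Gamma:=\sum_i\log\mathbb E_{i-1}e^{\theta z_i}\preceq\tfrac{\theta^2}2U_1+C_0\theta^3(U+\Sigma),$$
where $C_0\ge1$ does not depend on $K$. Choose $K=C_0$. The terms in $U_1$ and $U$ cancel, leaving
$$\theta Z-\Gamma\succeq\theta S-\big(\tfrac{\theta^2}2+4C_0\theta^3\big)\Sigma\succeq\theta S-\chi\Sigma.\tag{10}$$
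Here $\chi=\theta^2/(2(1-b\theta))$, $b=8C_0$ and $\theta<1/b$.

Lieb's theorem gives $\mathbb E\operatorname{tr}e^{H+Y}\le\operatorname{tr}e^{H+\log\mathbb Ee^Y}$ for fixed self-adjoint $H$ and bounded random self-adjoint $Y$. Iterating it conditionally, as in [2], gives
$$\mathbb E\operatorname{tr}e^{H+\theta Z-\Gamma}\le\operatorname{tr}e^H.$$
Take $H=\chi\Sigma$. Monotonicity of $\operatorname{tr}\exp$ and (10) prove (2).

**Step 4: The tail bound.** Following [3], let $\phi(x)=e^x-1-x\ge0$. By (2), $\mathbb ES=0$ and convexity,
$$\mathbb E\operatorname{tr}\phi(\theta S)\le\operatorname{tr}(e^{\chi\Sigma}-I)\le\frac{\operatorname{tr}\Sigma}{\sigma^2}\,e^{\chi\sigma^2}.$$
Take $\theta=t/(\sigma^2+bt)$, so that $\chi\sigma^2=\theta t/2$. If $\theta t\ge1$, then $\phi(\theta t)\ge e^{\theta t}/4$, and Markov's inequality gives (a). If $\theta t<1$, the claimed bound exceeds one.

In infinite dimension, apply this argument to $PX_iP$ for finite-rank projections $P\uparrow I$. Since $\mathbb E(PSP)^2\preceq P\Sigma P$, the bound holds with the original $\operatorname{tr}\Sigma$ and $\sigma^2$. It passes to the limit by continuity in $t$.

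**Step 5: Approximate independence.** Call a random matrix *negligible* if its expected norm is at most $CN^C\varepsilon$. The matrices in Steps 1 and 2, and the $y_i,z_i$, have norm at most $CN^C$ without any independence. Negligibility is preserved by conditional expectation, by multiplication with such matrices, and by sums of $N$ terms.

If $\Psi$ is a function of $(B_j)_{j\ge i+2}$ with norm at most $CN^C$, then $\mathbb E_i\Psi-\mathbb E\Psi$ is negligible. So the two identities that used independence, the formula for $d_i$ and $\delta_i=A_i-\mathbb EA_i$, hold up to negligible terms. The same is then true of (8), (9) and the bound $\|z_i\|\le C$.

Put $z_i'=z_i\mathbf 1\{\|z_i\|\le C+1\}$. By Markov's inequality, $z_i-z_i'$ is negligible, and hence so is $\mathbb E_{i-1}z_i'$. Moreover,
$$\log\mathbb E_{i-1}e^{\theta z_i'}\preceq\theta\,\mathbb E_{i-1}z_i'+\tfrac12(1+C\theta)\theta^2\,\mathbb E_{i-1}z_i^2 .$$
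Step 3 therefore gives, for a negligible scalar $\zeta\ge0$,
$$\sum_i\big(\theta z_i'-\log\mathbb E_{i-1}e^{\theta z_i'}\big)\succeq\theta(S-\zeta I)-\chi\Sigma .$$
The trace exponential of the left side has expectation at most $d$. Hence
$$\mathbb P(\lambda_{\max}(S)\ge t+1)\le de^{\chi\sigma^2-\theta t}+\mathbb P(\zeta>1).$$
The choice of $\theta$ in Step 4 proves (b). ∎

### A.4 Single-Variable Independence: Proof of Theorem 4.4

Split $[nk]$ into $n$ consecutive blocks of length $k$. Toss one coin with heads probability $p$. On heads, each block consists of $k$ copies of its own independent uniform sign. On tails, all $nk$ signs are independent.

Given the coin and all other blocks, each $X_i$ is uniform. So the sequence is $k$-gap independent, and $v^2\le1+pk$.

Take $p=1/k$ and $\theta=1/(2k\log n)$. Then
$$\mathbb Ee^{\theta S}\ge k^{-1}\cosh(\theta k)^n\ge k^{-1}\exp\Big(\frac n{12\log^2n}\Big).$$
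The right side of (1) is at most $O(\log nk)+169n/(k\log^2n)$. So (1) fails for $k\ge3000$ and large $n$.

For the second claim, change the outcome on tails: each block is now an independent uniform sign times $(1,-1,\dots,1,-1)$. The sequence is still $k$-gap independent, and $\sigma^2=pnk^2$. By the Paley–Zygmund inequality, a sum of $n$ independent signs has absolute value at least $\sqrt n/2$ with probability at least $3/16$. Thus, at $t=k\sqrt n/2$,
$$\mathbb P(|S|\ge t)\ge\frac{3p}{16}=\frac3{64}\cdot\frac{\sigma^2}{t^2}.\qquad∎$$

## B Auxiliary Lemmas

The three-circles theorem, the two-constants theorem and the following facts are classical; see [18].

**Fact B.1.** *(i) (Harnack.) A positive harmonic function $v$ on a planar domain $\Omega$ satisfies $|\nabla v(z)|\le2v(z)/\operatorname{dist}(z,\partial\Omega)$.*

*(ii) (Bernstein.) If $p$ has degree at most $r$ and $|p|\le1$ on $[-1,1]$, then*
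$$|p(z)|\le\max_\pm|z\pm\sqrt{z^2-1}|^r\le e^{r|z|}.$$
*In particular, for $r\ge2$, the maximum modulus of a polynomial of degree at most $r$ on $[0,1]$ is at most $C$ times its maximum modulus on $[0,1-r^{-2}]$.*

The next lemma is a form of the reflection argument of [14].

**Lemma B.2.** *Let $F$ be analytic near $[a,b]\times[0,2y]$ and real on $[a,b]$, with $\operatorname{Re}F(x+it)\le F(x)$. Suppose $\operatorname{Im}F'\ge-E$ on the two vertical sides, where $E\ge0$. Then for $x\in[a,b]$,*
$$\operatorname{Im}F'(x+iy)\ge-\pi E\exp\Big(-\frac{\pi\min(x-a,\,b-x)}{2y}\Big).$$

*Proof.* On $[a,b]\times[0,y]$, consider the harmonic function
$$H(x,t)=\operatorname{Re}F(x+it)-\operatorname{Re}F(x+i(2y-t))=\int_t^{2y-t}\operatorname{Im}F'(x+is)\,ds .$$
It is nonnegative at $t=0$, zero at $t=y$, and at least $-2E(y-t)$ on the vertical sides. Add the harmonic function
$$2Ey\,\sin\frac{\pi(y-t)}{2y}\,\big(e^{-\pi(x-a)/(2y)}+e^{-\pi(b-x)/(2y)}\big).$$
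The sum is nonnegative on the boundary, hence everywhere, and it vanishes at $t=y$. Its $t$-derivative there is therefore nonpositive, which gives the claim. ∎

The last lemma is Rogosinski's classical bound for typically real functions.

**Lemma B.3.** *Let $x\in\mathbb R$, and let $G(z)=\sum_jb_j(z-x)^j$ have real coefficients and be analytic near $|z-x|\le\gamma$. Suppose $\operatorname{Im}G\ge0$ on the upper half of this disc. Then $|b_j|\le jb_1\gamma^{1-j}$ for $j\ge1$. Consequently $|G''(x)|\le4G'(x)/\gamma$, and*
$$|G'(z)-G'(x)|\le C\,\frac{|z-x|}{\gamma}\,G'(x)\qquad(|z-x|\le\gamma/2).$$

*Proof.* We have $b_j\gamma^j=\frac2\pi\int_0^\pi\operatorname{Im}G(x+\gamma e^{i\varphi})\sin(j\varphi)\,d\varphi$, and $|\sin j\varphi|\le j\sin\varphi$ on $[0,\pi]$. The consequences follow by summing the power series. ∎
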